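\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\tr}{\intercal}
\newcommand{\TL}{\mathbb{T}_{\mathsf{LQR}}}
\newcommand{\XM}{X_{\mathrm{MCI}}}
\newcommand{\ve}{\mathsf{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cvx}{convh}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On Near-Optimal Terminal Costs of Polylogarithmic Size\\ for Linear-Quadratic MPC in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

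\begin{document}
\maketitle

\begin{abstract}
This paper constructs terminal costs for linear-quadratic model predictive control (MPC) with guarantees on their domain, their value and their size. Consider a stabilizable system with an observable stage cost, and compact convex constraint sets with the origin in their interior. For every $\eps\in(0,1]$ we obtain a convex piecewise quadratic function $m$ that satisfies the Lyapunov descent inequality exactly and equals the linear-quadratic regulator (LQR) cost near the origin. It is finite on the maximal control invariant set scaled by $1/(1+\eps)$, and $V_\infty(x)\le m(x)\le V_\infty((1+\eps)x)$, where $V_\infty$ is the constrained infinite-horizon cost. The function $m$ is the LQR cost plus the value of a linear program. In fixed state dimension, the size of this program is polynomial in $1/\eps$ and in the asymmetry of the constraints. It is polylogarithmic in the LQR half-life and in the size of the constraint sets relative to the region where the LQR is admissible. Two case studies show that logarithmic growth cannot be avoided, and that no bound is jointly polynomial in the dimension, in $1/\eps$ and in these logarithms.
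\end{abstract}

\section{Introduction}

A model predictive controller plans a finite number of steps ahead and lets a terminal cost stand in for the rest of the trajectory \citep{Rawlings2017}. If the actuators are weak or some modes are slow, the constraints stay active for many sampling periods. One must then either predict over the whole transient or use a terminal cost that accounts for it. The second option only helps if the terminal cost has a much shorter description than the transient it replaces.

Recursive feasibility and stability follow when the terminal cost is a control Lyapunov function (CLF) for the stage cost \citep{Chen1998,Mayne2000}. The smallest CLF is the infinite-horizon cost $V_\infty$. In the linear-quadratic case it can be evaluated with a sufficiently long horizon \citep{Scokaert1998}. Implicit control invariant sets \citep{Fiacchini2018,Anevlavis2021} and convex hulls of stored trajectories \citep{Rosolia2017} give large terminal regions, but their descriptions also grow with the number of steps they encode.

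Other designs start from an explicit invariant polytope. On such a set, \citet{Grammatico2013} use a polyhedral Lyapunov function, and \citet{Johansson2024} search for a quadratic terminal cost by semidefinite programming. \citet{Houska2025} optimize piecewise affine CLFs over configuration-constrained templates, and suitable templates approximate every compact convex set \citep{Houska2026}. The work closest to ours is that of \citet{Mulagaleti2026}. Their Theorem~1 provides, for a given template and a contraction factor $\beta<1$, a convex piecewise quadratic CLF that agrees with the LQR cost on the LQR-invariant polytopes of the template. It does not bound the gap to $V_\infty$ or to the maximal control invariant set, and its weights diverge as $\beta\to1$. Moreover, as we show below, slow planar systems can force the template or the horizon to grow like a power of the transient length.

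\textit{Contributions:}
We strengthen that theorem for constraint sets that have the origin in their interior and finite asymmetry $\sigma$. For compact constraints, let $\tau$ be the half-life of the LQR loop, let $\kappa$ measure the constraint sets against an LQR-admissible ellipsoid, and put $L=\ln(3\sigma\tau\kappa/\eps)$. Section~\ref{sec:mpc} gives the definitions and the standard assumptions on the system and the cost.
\begin{enumerate}
\item We show that $T$ steps of a convex control system can be encoded, in fixed dimension and to fixed accuracy, by a lifted polytope of size polylogarithmic in $T$, with no loss of invariance; see Lemma~\ref{lem:key}.
\item In state dimension $n$, we obtain a convex piecewise quadratic CLF of size $(CL\sqrt{\sigma/\eps})^{n+1}L^3$, with $C$ an absolute constant, that equals the LQR cost near the origin and satisfies
\[
V_\infty(x)\le m(x)\le V_\infty((1+\eps)x).
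\]
For compact constraints this holds for all $x$; see Corollary~\ref{cor:compact}. For unbounded constraints it holds on a prescribed sublevel set, whose level replaces $\kappa$; see Theorem~\ref{thm:main}. No template and no contraction factor have to be chosen.
\item We give planar systems, indexed by $q$, on which our size is $O(\log^6q)$ for fixed $\eps$. To cover the same region, the scheme of \citet{Mulagaleti2026} needs $\Omega(q)$ vertices or $\Omega(q^3)$ prediction steps, and every CLF defined by a quadratic program (QP) needs size $\Omega(\log q)$. We also rule out any bound polynomial in $n$, $1/\eps$ and $L$; see Propositions~\ref{prop:osc} and~\ref{prop:dim}.
\end{enumerate}
For polytopic constraints, the terminal region of \citet{Mulagaleti2026} can be included in ours at additive cost (Proposition~\ref{prop:merge}). Our results concern the size of the online problem. The constants are large, and we make no claim about offline effort or numerical performance.

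\textit{Outline:} Section~\ref{sec:mpc} fixes the setting. Section~\ref{sec:regions} constructs invariant polytopes with small lifts, and Section~\ref{sec:cost} turns them into a terminal cost. Section~\ref{sec:complete} treats the resulting controller. Section~\ref{sec:cases} contains the two case studies.

\textit{Notation:} We write $\|x\|_P^2=x^\tr Px$ and use $\|\cdot\|_P$ also for the induced matrix norm. The convex hull is $\cvx$, the set on which $m$ is finite is $\dom m$, and $\Omega^\circ=\{\xi\mid \xi^\tr z\le1\ \forall z\in\Omega\}$ is the polar of $\Omega$. The letter $C$ denotes absolute constants, which may change between occurrences.

\section{Model Predictive Control}
\label{sec:mpc}

Let $\X\subseteq\R^n$, $\U\subseteq\R^{n_u}$ and $\ell(x,u)=x^\tr Qx+2x^\tr Su+u^\tr Ru$. A trajectory of $x_{t+1}=Ax_t+Bu_t$ is admissible if $x_t\in\X$ and $u_t\in\U$ for all $t\ge0$. We study
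\begin{equation}
\label{eq:ocp}
V_\infty(x_0)=\inf\Big\{\sum_{t=0}^\infty\ell(x_t,u_t)\ \Big|\ (x_t,u_t)_{t\ge0}\text{ is admissible}\Big\}.
\end{equation}
A set $Y\subseteq\X$ is control invariant if each $x\in Y$ has an input $u\in\U$ with $Ax+Bu\in Y$. The maximal such set, $\XM$, consists of the initial states of admissible trajectories.

\begin{assumption}
\label{ass:sets}
Both $\X$ and $\U$ are closed convex neighborhoods of the origin, and $-\X\subseteq\sigma\X$ and $-\U\subseteq\sigma\U$ for some $\sigma\ge1$.
\end{assumption}

\begin{assumption}
\label{ass:weights}
The form $\ell$ is nonnegative, $R\succ0$, the pair $(A,B)$ is stabilizable, and $(A-BR^{-1}S^\tr,\,Q-SR^{-1}S^\tr)$ is observable.
\end{assumption}

Symmetric constraints have $\sigma=1$, and a finite $\sigma$ exists for all compact neighborhoods of the origin.

\subsection{Linear Quadratic Regulator}

We use the following standard consequences of Assumption~\ref{ass:weights}. Trajectories of finite cost converge to zero. The algebraic Riccati equation has a solution $P\succ0$ whose gain $K$ makes $A_K=A+BK$ Schur stable. With $H=R+B^\tr PB$,
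\begin{equation}
\label{eq:riccati}
\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_H^2 .
\end{equation}
A trajectory also converges to zero if $w_t=u_t-Kx_t$ is square summable. Summing \eqref{eq:riccati} therefore gives
\[
V_\infty(x)=\|x\|_P^2+W_\infty(x),\qquad W_\infty(x)=\inf\sum_{t=0}^\infty\|w_t\|_H^2,
\]
where the infimum runs over the admissible trajectories from $x$. The function $W_\infty$ vanishes on the maximal LQR-admissible set
\[
\TL=\{x\mid A_K^tx\in\X,\ KA_K^tx\in\U\ \ \forall t\ge0\}.
\]

The \emph{half-life} $\tau$ is the least positive integer with $\|A_K^\tau\|_P\le1/2$. Since \eqref{eq:riccati} implies $\|A_K\|_P\le1$, we have
\begin{equation}
\label{eq:tau}
\sum_{t=0}^\infty\|A_K^t\|_P\le2\tau .
\end{equation}
Fix $r>0$ such that $\El=\{x\mid\|x\|_P^2\le r\}$ satisfies $\El\subseteq\X$ and $K\El\subseteq\U$. Then $\El\subseteq\TL$. If $\X$ and $\U$ are compact, we also set
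\[
\kappa=\frac1r\,\max_{x\in\X,\,u\in\U}\big(\|x\|_P^2+\|u-Kx\|_H^2\big)\ \ge1 .
\]
Slow closed-loop modes make $\tau$ large, and weak actuators make $\kappa$ large.

\subsection{Terminal Conditions}

For a horizon $N\ge1$ and a terminal cost $m$, the MPC problem is
\begin{equation}
\label{eq:mpc}
V_N(x_0)=\min_{x,u}\ \sum_{t=0}^{N-1}\ell(x_t,u_t)+m(x_N)\quad\text{s.t.}\quad
\begin{cases}
x_{t+1}=Ax_t+Bu_t,\\
x_t\in\X,\ u_t\in\U,\ 0\le t<N.
\end{cases}
\end{equation}
Its first optimal input is the feedback $\mu_N(x_0)$, and $\mathcal O_N=\dom V_N$ is its admissible region.

\begin{definition}
A function $m:\R^n\to[0,\infty]$ is a CLF if $\dom m\subseteq\X$ and
\begin{equation}
\label{eq:lyap}
\forall x\in\dom m\ \ \exists u\in\U:\qquad \ell(x,u)+m(Ax+Bu)\le m(x).
\end{equation}
\end{definition}

The domain of a CLF is control invariant, and iterating \eqref{eq:lyap} gives $m\ge V_\infty$. If $m=\|\cdot\|_P^2+W$, then by \eqref{eq:riccati} the inequality in \eqref{eq:lyap} is equivalent to
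\begin{equation}
\label{eq:lyapW}
\|u-Kx\|_H^2+W(Ax+Bu)\le W(x).
\end{equation}

For later comparison, we recall the construction of \citet{Mulagaleti2026}, which also has this form. A template consists of matrices $F,E,V_1,\dots,V_\ve$ such that $\mathcal P(y)=\{x\mid Fx\le y\}$ equals $\cvx\{V_1y,\dots,V_\ve y\}$ exactly when $Ey\le0$. Put $m_\beta=\|\cdot\|_P^2+W_\beta$, where
\begin{equation}
\label{eq:cc}
\begin{aligned}
W_\beta(x)=\min_{y,y_{\mathsf s},v}\ \ &\|y-y_{\mathsf s}\|_\Gamma^2+\sum_{i=1}^{\ve}\|v_i-KV_iy\|_\Theta^2\\
\text{s.t.}\ \ &Fx\le y,\quad Ey\le0,\quad Ey_{\mathsf s}\le0,\quad\text{and for all }i:\\
&F(AV_iy+Bv_i)\le\beta y+(1-\beta)y_{\mathsf s},\quad FA_KV_iy_{\mathsf s}\le y_{\mathsf s},\\
&V_iy,\ V_iy_{\mathsf s}\in\X,\quad v_i,\ KV_iy_{\mathsf s}\in\U .
\end{aligned}
\end{equation}
Their Theorem~1 states that $m_\beta$ is a CLF if
\begin{equation}
\label{eq:ccweights}
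\beta\in[0,1),\qquad\Gamma\succeq0,\qquad\Theta\succeq H/(1-\beta^2).
\end{equation}
For polyhedral constraints, they also show that $\mathbb T(\beta)=\dom m_\beta$ is a polyhedron on which $m_\beta$ is continuous, convex and piecewise quadratic. We look for a CLF that keeps these features and, in addition,
\begin{enumerate}[label=(\alph*)]
\item has nearly the largest possible domain,
\item takes nearly the smallest possible values, and
\item has a description that grows slowly with $\tau$ and $\kappa$.
\end{enumerate}

\textbf{Motivating example.} For an integer $q\ge4$, let $A$ be the planar rotation by $2\pi/q$, and let
\begin{equation}
\label{eq:osc}
x^+=Ax+u,\quad \ell(x,u)=\|x\|_2^2+\|u\|_2^2,\quad \X=[-1,1]^2,\quad\U=[-q^{-3},q^{-3}]^2 .
\end{equation}
The unit disk lies in $\XM$, but damping an oscillation of amplitude $1/2$ takes $\Omega(q^3)$ steps. Section~\ref{sec:osc} shows that a control invariant polygon containing such a state has more than $q/2$ vertices. Thus neither predicting the transient nor listing vertices achieves (a) and (c) together.

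\section{Lifted Polytopic Terminal Regions}
\label{sec:regions}

This section first collects known tools for describing polytopes by projection. It then combines them in a way that preserves invariance.

\subsection{Lifts and Sums of Powers}

\begin{definition}
A set $Y\subseteq\R^d$ has a lift of size $s$ if $Y=\{z\mid\exists y:\ G_1z+G_2y\le b\}$, where the number of variables plus the number of inequalities is at most $s$.
\end{definition}

If such a set is nonempty, linear programming duality gives
\[
Y^\circ=\{G_1^\tr\nu\mid\nu\ge0,\ G_2^\tr\nu=0,\ b^\tr\nu\le1\},
\]
so $Y^\circ$ has a lift of size $Cs$. If nonempty polytopes have lifts of sizes $s_1,\dots,s_J$, the convex hull of their union has a lift of size $C\sum_js_j$ \citep{Balas1998}. It is obtained by multiplying the right-hand sides by weights $\theta_j\ge0$ with sum one, and adding the resulting points.

The first lemma iterates the sawtooth approximation of the parabola \citep{Yarotsky2017,Beach2022}, a relative of the construction of \citet{BenTal2001}.

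\begin{lemma}
\label{lem:power}
Let $p,j\ge1$ be integers and $k=2^p$. There is a convex function $\psi_{k,j}$ with domain $[0,1]$, whose epigraph has a lift of size $Cpj$, such that
\[
s^k-k4^{-j}\le\psi_{k,j}(s)\le s^k\qquad\text{for all }s\in[0,1].
\]
\end{lemma}

\begin{proof}
On $[0,1]$ define $\chi_0=0$ and
\[
\chi_{i+1}(s)=s-\tfrac14+\tfrac14\min\{\chi_i(s')\mid|2s-1|\le s'\le1\}.
\]
Since $s^2=s-\frac14+\frac14(2s-1)^2$, induction gives $s^2-4^{-i}\le\chi_i(s)\le s^2$. Each step of the recursion adds a bounded number of variables and inequalities. Now set
\[
\psi_{k,j}(s)=\min\{s_p\mid s_0=s,\ s_i\in[0,1],\ \chi_j(s_{i-1})\le s_i,\ i=1,\dots,p\}.
\]
The choice $s_i=s^{2^i}$ is feasible, which proves the upper bound. If $a\in[0,1]$, $e\ge0$ and $a'\ge a-e$, then $a'^2\ge a^2+2a(a'-a)\ge a^2-2e$. By induction, every feasible point satisfies $s_i\ge s^{2^i}-(2^i-1)4^{-j}$.
\end{proof}

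The second lemma combines moment matching \citep{Tchakaloff1957} with the low-degree approximation of monomials \citep{Newman1976,Sachdeva2014}. \citet{Barvinok2014} uses Chebyshev polynomials and sparsification in a similar way to approximate convex bodies, without dynamics.

\begin{lemma}
\label{lem:sparse}
Let finitely many points $z_i\in\R^d$ carry weights $\alpha_i\ge0$ with sum $\bar\alpha$. Let $k,j$ be as in Lemma~\ref{lem:power}, and let $g\ge1$ be an integer. There are weights $\omega_i\ge0$, at most $\binom{g+d}{d}$ of them nonzero, such that
\[
\Big|\sum_i\alpha_if(z_i)^k-\sum_i\omega_i\psi_{k,j}(f(z_i))\Big|\le\bar\alpha\big(4e^{-g^2/(2k)}+k4^{-j}\big)
\]
for every affine function $f$ that maps all $z_i$ into $[0,1]$.
\end{lemma}

\begin{proof}
The polynomials of degree at most $g$ on $\R^d$ form a space of dimension $\binom{g+d}{d}$. By Carath\'eodory's theorem for cones, there are weights $\omega_i\ge0$ with at most that many nonzero entries such that $\sum_i\omega_i\pi(z_i)=\sum_i\alpha_i\pi(z_i)$ for all these polynomials $\pi$. In particular, $\sum_i\omega_i=\bar\alpha$.

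Let $\zeta$ be a sum of $k$ independent uniform signs. Then $\cos^k\vartheta$ is the expectation of $\cos(\zeta\vartheta)$, which is a polynomial of degree $|\zeta|$ in $\cos\vartheta$. Discard the outcomes with $|\zeta|>g$. By Hoeffding's inequality, this leaves a polynomial $\pi_0$ of degree at most $g$ with $|s^k-\pi_0(s)|\le2e^{-g^2/(2k)}$ on $[-1,1]$. Both sets of weights give the same sum for $\pi_0\circ f$. Hence their sums for $f^k$ differ by at most $4\bar\alpha e^{-g^2/(2k)}$. Lemma~\ref{lem:power} accounts for the remaining term.
\end{proof}

\subsection{Invariant Polytopes with Small Lifts}

We describe the dynamics by a convex relation $\G\subseteq\R^d\times\R^d$, so that the cost can later be treated as an extra state. A point $z^+$ is a \emph{successor} of $z$ if $(z,z^+)\in\G$.

\begin{lemma}
\label{lem:key}
Let $\Omega\subset\R^d$ be a compact convex neighborhood of the origin with $-\Omega\subseteq\sigma\Omega$, $\sigma\ge1$. Let $\G$ be convex with $(0,0)\in\G$, let $\D\subseteq\Omega$, and let $T\ge1$ be an integer. Suppose that every $z_0\in\Omega$ starts a path $z_0,\dots,z_T$ in $\Omega$ with $(z_t,z_{t+1})\in\G$ for all $t<T$ and $z_T\in\D$. Then, for every $\delta\in(0,1]$, there is a polytope $\Y$ such that:
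\begin{enumerate}
\item $(1+\delta)^{-1}\Omega\subseteq\Y\subseteq\Omega$.
\item Every point of $\Y$ has a successor in $\cvx(\Y\cup\D)$.
\item $\Y$ has a lift of size $\big(CL_0\sqrt{\sigma/\delta}\big)^dL_0^2$, where $L_0=\ln(3\sigma T/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part I (Sample Paths):}
Let $h(\xi)=\max_{z\in\Omega}\xi^\tr z$. In the norm with unit ball $\Omega\cap(-\Omega)$, the set $\Omega$ lies in the ball of radius $\sigma$. By comparing volumes, a maximal $(\delta/4)$-separated subset $\{z_{1,0},\dots,z_{M,0}\}$ of $\Omega$ has $M\le(9\sigma/\delta)^d$ points. The sets $z_{i,0}+\frac\delta4\Omega$ cover $\Omega$, so
\begin{equation}
\label{eq:net}
\max_i\xi^\tr z_{i,0}\ge(1-\delta/4)\,h(\xi)\qquad\text{for all }\xi .
\end{equation}
Extend each $z_{i,0}$ to a path $z_{i,0},\dots,z_{i,T}$ as in the hypothesis. Below, $\sum_{i,t}$ runs over $1\le i\le M$ and $0\le t\le T-1$.

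\medskip\noindent
\textit{Part II (A Polynomial on the Dual Space):}
Put $\Lambda=\ln(8MT^2)$, and let $k$ be the power of two in $[7\sigma\Lambda/\delta,\,14\sigma\Lambda/\delta)$. Define
\[
\varphi(s)=\Big(\frac{2\sigma+s}{2\sigma+1+\delta}\Big)^k,\qquad
\lambda=\tfrac12\varphi(1+\delta/2),\qquad
\Phi(\xi)=\sum_{i,t}(t+1)\,\varphi(\xi^\tr z_{i,t}).
\]
The function $\varphi$ is nonnegative and convex on $\R$, and nondecreasing on $[-2\sigma,\infty)$. The weights $t+1$ sum to at most $MT^2$. From $2\sigma\le2\sigma+1+\delta/2\le7\sigma/2$ we get
\[
\frac{\varphi(1)}{2\lambda}\le e^{-k\delta/(7\sigma)}\le e^{-\Lambda},\qquad
\frac1{2\lambda}\le e^{k\delta/(4\sigma)}\le e^{7\Lambda/2}.
\]
Since $e^{\Lambda/2}\ge2$, it follows that
\begin{equation}
\label{eq:lambda}
MT^2\varphi(1)\le\lambda/4,\qquad\lambda\ge e^{-4\Lambda}.
\end{equation}
Let $\Xi=(1+\delta)\Omega^\circ=\{\xi\mid h(\xi)\le1+\delta\}$. The asymmetry bound gives
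\begin{equation}
\label{eq:range}
-2\sigma\le\xi^\tr z\le1+\delta\qquad\text{for all }\xi\in\Xi,\ z\in\Omega .
\end{equation}
Using \eqref{eq:net}--\eqref{eq:range} and $(1-\delta/4)(1+\delta)\ge1+\delta/2$, we find
\begin{equation}
\label{eq:inout}
\Phi(\xi)\le\lambda/4\ \text{ if }h(\xi)\le1,\qquad
\Phi(\xi)\ge2\lambda\ \text{ if }h(\xi)=1+\delta .
\end{equation}

\medskip\noindent
\textit{Part III (The Polytope):}
Apply Lemma~\ref{lem:sparse} to the points $z_{i,t}$, $t<T$, with weights $t+1$ and with
\[
g=\big\lceil\sqrt{12k\Lambda}\,\big\rceil,\qquad j=\big\lceil\log_4(ke^{6\Lambda})\big\rceil .
\]
With the resulting weights, define the convex polyhedral function
\[
\widehat\Phi(\xi)=\sum_{\omega_{i,t}>0}\omega_{i,t}\,\psi_{k,j}\Big(\frac{2\sigma+\xi^\tr z_{i,t}}{2\sigma+1+\delta}\Big).
\]
By \eqref{eq:range}, the error bound of Lemma~\ref{lem:sparse} applies to every $\xi\in\Xi$. Together with \eqref{eq:lambda}, it yields
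\begin{equation}
\label{eq:err}
|\Phi(\xi)-\widehat\Phi(\xi)|\le5MT^2e^{-6\Lambda}\le\frac{\lambda}{4T}\qquad\text{for all }\xi\in\Xi .
\end{equation}
Put $\lambda'=(1-\frac1{4T})\lambda$, $\Pi=\{\xi\mid\Phi(\xi)\le\lambda'\}$ and $\widehat\Pi=\{\xi\mid\widehat\Phi(\xi)\le\lambda\}$. By \eqref{eq:inout} and \eqref{eq:err}, both sets contain $\Omega^\circ$ and neither meets $\{h=1+\delta\}$. As they are convex, both lie in $\Xi$. Applying \eqref{eq:err} once more gives
\[
\Omega^\circ\subseteq\Pi\subseteq\widehat\Pi\subseteq(1+\delta)\Omega^\circ .
\]
Thus $\Y=\widehat\Pi^\circ$ is a polytope that satisfies the first statement, and $\Y^\circ=\widehat\Pi$.

The numbers $\Lambda$, $\log_2k$ and $j$ are at most $CdL_0$, and $g\le CdL_0\sqrt{\sigma/\delta}$. Hence $\widehat\Phi$ has at most
\[
\binom{g+d}{d}\le\big(e(1+g/d)\big)^d\le\big(CL_0\sqrt{\sigma/\delta}\big)^d
\]
terms, each with a lift of size $Cd^2L_0^2$. Passing to the polar and absorbing $d^2$ into $C^d$ proves the third statement.

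\medskip\noindent
\textit{Part IV (Choice of the Successor):}
The origin is its own successor, so let $z\in\Y\setminus\{0\}$. Let $\xi_\star$ maximize $\xi^\tr z$ over the compact set $\Pi$. Then $\xi_\star^\tr z\le1$, because $\Pi\subseteq\Y^\circ$. Slater's condition holds, as $\Phi(0)<\lambda'$. Since $z\ne0$, the optimality conditions give $z=\nu\nabla\Phi(\xi_\star)$ with $\nu>0$ and $\Phi(\xi_\star)=\lambda'$. In other words,
\[
z=\sum_{i,t}a_{i,t}z_{i,t},\qquad a_{i,t}=\nu(t+1)\varphi'(\xi_\star^\tr z_{i,t}),
\]
and $a_{i,t}\ge0$ by \eqref{eq:range}. For arbitrary real numbers $s_{i,t}$, the tangent inequality for $\varphi$ gives
\[
\sum_{i,t}a_{i,t}\big(s_{i,t}-\xi_\star^\tr z_{i,t}\big)\le\nu\Big(\sum_{i,t}(t+1)\varphi(s_{i,t})-\lambda'\Big).
\]
Consequently,
\begin{equation}
\label{eq:test}
\sum_{i,t}(t+1)\varphi(s_{i,t})\le\lambda'\quad\Longrightarrow\quad\sum_{i,t}a_{i,t}s_{i,t}\le1 .
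\end{equation}
By \eqref{eq:lambda}, we may take all $s_{i,t}=1$, which shows $\sum_{i,t}a_{i,t}\le1$. Define
\[
z^+=\sum_{i,t}a_{i,t}z_{i,t+1}.
\]
The pair $(z,z^+)$ is a convex combination of $(0,0)$ and the pairs $(z_{i,t},z_{i,t+1})$. It therefore lies in $\G$.

\medskip\noindent
\textit{Part V (Invariance):}
Let $\Y'=\cvx(\Y\cup\{z_{1,T},\dots,z_{M,T}\})$ and take any $\xi\in(\Y')^\circ$. Then $\xi\in\widehat\Pi\subseteq\Xi$ and $\xi^\tr z_{i,T}\le1$ for all $i$. Since $t\le(1-1/T)(t+1)$ for $t\le T-1$, shifting the time index gives
\begin{align*}
\sum_{i,t}(t+1)\varphi(\xi^\tr z_{i,t+1})
&\le\Big(1-\frac1T\Big)\Phi(\xi)+MT\varphi(1)\\
&\le\Big(1-\frac1T\Big)\Big(\lambda+\frac\lambda{4T}\Big)+\frac\lambda{4T}
\ \le\ \Big(1-\frac1{2T}\Big)\lambda\ \le\ \lambda',
\end{align*}
where we used \eqref{eq:lambda}, \eqref{eq:range} and \eqref{eq:err}. Now \eqref{eq:test}, with $s_{i,t}=\xi^\tr z_{i,t+1}$, gives $\xi^\tr z^+\le1$. Hence $z^+\in(\Y')^{\circ\circ}=\Y'\subseteq\cvx(\Y\cup\D)$, which is the second statement.
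\end{proof}

\begin{remark}
Smoothing a polyhedral Lyapunov function by high even powers goes back to \citet{Blanchini1999}. If the smoothing error has to be absorbed by a contraction margin of order $1/T$, the power must grow polynomially with $T$. In the proof above, the dynamics only shift the terms of $\Phi$, so the smoothing uses up none of the margin and $k$ is logarithmic in $T$. The margin is spent only on the error \eqref{eq:err}, which decays exponentially in $g^2/k$ and $j$.
\end{remark}

\section{Terminal Cost Functions}
\label{sec:cost}

Our terminal cost is determined by a polytope $\Y\subset\R^n\times\R$ through
\begin{equation}
\label{eq:m}
m(x)=\|x\|_P^2+W(x),\qquad W(x)=\min\{c\mid(x,c)\in\Y\},
\end{equation}
with $\min\emptyset=\infty$. Every such function is convex, and it is continuous and piecewise quadratic on its domain, which is a polytope. To construct $\Y$ we need some facts about Problem~\eqref{eq:ocp}. The last one is a quantitative form of the boundedness of $V_\infty$ inside $\XM$; compare \citet{Boccia2014}.

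\begin{proposition}
\label{prop:value}
Let Assumptions~\ref{ass:sets} and~\ref{ass:weights} hold.
\begin{enumerate}
\item The functions $V_\infty$ and $W_\infty$ are convex and lower semicontinuous. Every $x\in\dom V_\infty$ starts an optimal trajectory. Along it, $V_\infty$ is nonincreasing and $W_\infty(x_t)=\|w_t\|_H^2+W_\infty(x_{t+1})$.
\item For $x\in\dom V_\infty$ and $\theta\in[-1/\sigma,1]$, we have $V_\infty(\theta x)\le\theta^2V_\infty(x)$.
\item The optimal trajectory from $x\in\dom V_\infty$ lies in $\frac12\El$ for all $t\ge16\tau^2V_\infty(x)/r$.
\item If $\X$ and $\U$ are compact, $x\in\XM$ and $\delta\in(0,1]$, then $V_\infty(x/(1+\delta))\le3\tau\kappa^{3/2}r/\delta$.
\end{enumerate}
\end{proposition}

The proof is given in the Appendix. We can now state the main result.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:sets} and~\ref{ass:weights} hold, let $\eps\in(0,1]$ and $\rho\ge r$, and put $L=\ln\frac{3\sigma\tau\rho}{\eps r}$. There is a polytope $\Y\subset\R^{n+1}$ with a lift of size
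\begin{equation}
\label{eq:size}
\big(CL\sqrt{\sigma/\eps}\big)^{n+1}L^3
\end{equation}
such that the function $m$ in \eqref{eq:m} has the following properties.
\begin{enumerate}
\item It is a CLF. In particular, $m\ge V_\infty$.
\item If $V_\infty((1+\eps)x)\le\rho$, then $m(x)\le V_\infty((1+\eps)x)$.
\item If $V_\infty((1+\eps)x)\le\rho$ and $(1+\eps)x\in\TL$, then $m(x)=\|x\|_P^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\delta=\eps/2$, $T=\lceil32\tau^2\rho/r\rceil$, $J=\lfloor\log_2(\rho/r)\rfloor+1$ and $\rho_j=2^jr$, so that $\rho<\rho_J\le2\rho$. By Proposition~\ref{prop:value}(3), every optimal trajectory of cost at most $\rho_J$ lies in $\frac12\El$ at time $T$. Define the convex relation
\[
\G=\left\{\big((x,c),(x^+,c^+)\big)\ \middle|\
\begin{array}{l}
x\in\X,\ \exists u\in\U:\ x^+=Ax+Bu,\\
c^++\|u-Kx\|_H^2\le c
\end{array}\right\}.
\]

\noindent
\textit{Part I (The LQR Region):}
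The set $\Omega_0=\{x\in\TL\mid\|x\|_P^2\le\rho\}$ is compact and convex. It contains $\El$, is invariant under $A_K$, and satisfies $-\Omega_0\subseteq\sigma\Omega_0$. LQR trajectories from $\Omega_0$ are optimal, so they lie in $\frac12\El$ at time $T$. Apply Lemma~\ref{lem:key} to $\Omega_0$, with the graph of $A_K$ as the relation and with target $\frac12\El$. We obtain a polytope $\Y_0$ with
\[
\tfrac12\El\subseteq(1+\delta)^{-1}\Omega_0\subseteq\Y_0\subseteq\TL .
\]
As the target lies in $\Y_0$, we have $A_K\Y_0\subseteq\Y_0$. Choosing $u=Kx$ shows that every point of $\Y_0\times\{0\}$ has a $\G$-successor in $\Y_0\times\{0\}$.

\medskip\noindent
\textit{Part II (Cost Levels):}
For $j=1,\dots,J$, let
\[
\Omega_j=\{(x,c)\mid V_\infty(x)\le\rho_j,\ W_\infty(x)\le c\le2\rho_j\},\qquad o_j=(0,\rho_j).
\]
We check the hypotheses of Lemma~\ref{lem:key}, with $o_j$ as the origin and $2\sigma$ in place of $\sigma$. The set $\Omega_j$ is compact and convex by Proposition~\ref{prop:value}(1). It contains $\El\times[0,2\rho_j]$, so $o_j$ is an interior point. Also, $(o_j,o_j)\in\G$. For $z=(x,c)\in\Omega_j$, consider
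\[
o_j-\frac{z-o_j}{2\sigma}=\Big(-\frac x{2\sigma},\ \rho_j-\frac{c-\rho_j}{2\sigma}\Big).
\]
Its last coordinate lies in $[\rho_j/2,3\rho_j/2]$. At its first component, $W_\infty\le V_\infty\le\rho_j/4$ by Proposition~\ref{prop:value}(2). This point thus belongs to $\Omega_j$, which is the asymmetry bound. Finally, let $(x_t)$ be the optimal trajectory from $x$. By Proposition~\ref{prop:value}(1), the points $z_0=z$ and $z_t=(x_t,W_\infty(x_t))$, $1\le t\le T$, form a $\G$-path in $\Omega_j$. It ends in $\D=\frac12\El\times\{0\}$.

Lemma~\ref{lem:key} yields a polytope $\Y_j$ with
\begin{equation}
\label{eq:Yj}
o_j+(1+\delta)^{-1}(\Omega_j-o_j)\subseteq\Y_j\subseteq\Omega_j,
\end{equation}
each point of which has a successor in $\cvx(\Y_j\cup\D)$. Note that $\D\subseteq\Y_0\times\{0\}$.

\medskip\noindent
\textit{Part III (Size):}
Define
\[
\Y=\cvx\big((\Y_0\times\{0\})\cup\Y_1\cup\dots\cup\Y_J\big).
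\]
We used Lemma~\ref{lem:key} a total of $J+1\le CL$ times, each time with $d\le n+1$ and $L_0\le\ln(6\sigma T/\delta)\le CL$. The lift of the convex hull therefore has size \eqref{eq:size}.

\medskip\noindent
\textit{Part IV (Lyapunov Descent):}
Since $\G$ and $\Y$ are convex, the points that have a successor in $\Y$ form a convex set. By Parts~I and~II, this set contains all the pieces of $\Y$, and hence $\Y$ itself. For $x\in\dom m$, apply this to $(x,W(x))\in\Y$. We find that $x\in\X$ and that some $u\in\U$ and $c^+$ satisfy
\[
W(Ax+Bu)\le c^+\le W(x)-\|u-Kx\|_H^2 .
\]
This is \eqref{eq:lyapW}. Moreover, $W\ge0$ because all pieces lie in $\{c\ge0\}$. The first statement follows. So does the third, since $W=0$ on $\Y_0\supseteq(1+\eps)^{-1}\Omega_0$.

\medskip\noindent
\textit{Part V (Upper Bound):}
Suppose that $V_\infty((1+\eps)x)\le\rho$, and put $\theta=1/(1+\delta)$ and $\tilde x=x/\theta$. Proposition~\ref{prop:value}(2) and the inequality $(1+\delta)^3\le(1+2\delta)^2$, valid for $\delta\le1$, give
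\[
(1+\delta)V_\infty(\tilde x)\le\frac{(1+\delta)^3}{(1+\eps)^2}V_\infty((1+\eps)x)\le V_\infty((1+\eps)x).
\]
It remains to show that $m(x)\le(1+\delta)V_\infty(\tilde x)$. If $V_\infty(\tilde x)\le r$, then $\tilde x\in\El$, so $x\in\Y_0$ and $m(x)=\|x\|_P^2\le V_\infty(\tilde x)$. Otherwise, $\rho_j/2<V_\infty(\tilde x)\le\rho_j$ for some $j\in\{1,\dots,J\}$. Then $(\tilde x,W_\infty(\tilde x))\in\Omega_j$, and \eqref{eq:Yj} gives
\[
\big(x,\ \theta W_\infty(\tilde x)+(1-\theta)\rho_j\big)\in\Y_j .
\]
Therefore
\[
m(x)\le\theta^2\|\tilde x\|_P^2+\theta W_\infty(\tilde x)+2(1-\theta)V_\infty(\tilde x)\le(2-\theta)V_\infty(\tilde x)\le(1+\delta)V_\infty(\tilde x),
\]
which proves the second statement.
\end{proof}

For compact constraints, a single level $\rho$ covers the whole state space.

\begin{corollary}
\label{cor:compact}
Let Assumptions~\ref{ass:sets} and~\ref{ass:weights} hold with $\X$ and $\U$ compact, let $\eps\in(0,1]$, and put $L=\ln(3\sigma\tau\kappa/\eps)$. There is a CLF of the form \eqref{eq:m}, with a lift of size \eqref{eq:size}, such that
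\[
(1+\eps)^{-1}\XM\subseteq\dom m\subseteq\XM,\qquad m=\|\cdot\|_P^2\ \text{ on }(1+\eps)^{-1}\TL,
\]
and
\[
V_\infty(x)\le m(x)\le V_\infty((1+\eps)x)\qquad\text{for all }x\in\R^n .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\eps'=\eps/3$ and level $\rho=3\tau\kappa^{3/2}r/\eps'$. The logarithm in that theorem is then at most $4L$. Suppose that $(1+\eps)x\in\XM$. The set $\XM$ is convex and contains the origin, and $(1+\eps')^2\le1+\eps$. Hence $(1+\eps')^2x\in\XM$, and Proposition~\ref{prop:value}(4) gives $V_\infty((1+\eps')x)\le\rho$. It follows that $m(x)$ is finite and that
\[
m(x)\le V_\infty((1+\eps')x)\le V_\infty((1+\eps)x).
\]
If also $(1+\eps)x\in\TL$, the third statement of the theorem gives $m(x)=\|x\|_P^2$. If $(1+\eps)x\notin\XM$, the upper bound is infinite.
\end{proof}

\begin{remark}
Every CLF $m'$ satisfies $m'\ge V_\infty$. The function of Corollary~\ref{cor:compact} thus obeys $m(x)\le m'((1+\eps)x)$ for all CLFs $m'$ at once. This includes $m_\beta$ for every template, however large, and all parameters satisfying \eqref{eq:ccweights}.
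\end{remark}

\section{Complete Formulation}
\label{sec:complete}

Let $(G_1,G_2,b)$ be the lift of $\Y$ from Theorem~\ref{thm:main}. Problem~\eqref{eq:mpc} becomes
\begin{equation}
\label{eq:qp}
\min_{x,u,c,y}\ \sum_{t=0}^{N-1}\ell(x_t,u_t)+\|x_N\|_P^2+c\quad\text{s.t.}\quad
\begin{cases}
x_{t+1}=Ax_t+Bu_t,\\
x_t\in\X,\ u_t\in\U,\ 0\le t<N,\\
G_1(x_N,c)+G_2y\le b .
\end{cases}
\end{equation}
Denote by $V_N^{\mathrm{cl}}(x)$ the sum of all stage costs along the closed loop $u=\mu_N(x)$ started at $x$.

\begin{corollary}
\label{cor:loop}
In the setting of Theorem~\ref{thm:main}, let $N\ge1$ and $Z=\{x\mid V_\infty((1+\eps)x)\le\rho\}$.
\begin{enumerate}
\item The controller \eqref{eq:qp} is recursively feasible and asymptotically stabilizing on $\mathcal O_N\supseteq\dom m\supseteq Z$. Wherever $m(x)=\|x\|_P^2$, we have $\mu_N(x)=Kx$.
\item On $Z$, we have $V_\infty(x)\le V_N^{\mathrm{cl}}(x)\le m(x)\le V_\infty((1+\eps)x)$.
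\item For $x$ uniformly distributed on $Z$, the mean of $\ln(m(x)/V_\infty(x))$ is at most $\eps\,(2+n\ln(\rho/r))$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:riccati}, the objective of \eqref{eq:mpc} equals $\|x_0\|_P^2+\sum_{t<N}\|w_t\|_H^2+W(x_N)$. Hence optimal inputs exist and are unique on $\mathcal O_N$. Applying \eqref{eq:lyap} $N$ times gives $\|\cdot\|_P^2\le V_N\le m$. Where $m(x)=\|x\|_P^2$, this forces $w_0=0$. The usual shift argument \citep{Mayne2000} gives
\[
\ell(x,\mu_N(x))+V_N(Ax+B\mu_N(x))\le V_N(x).
\]
This proves recursive feasibility and $V_N^{\mathrm{cl}}\le V_N$, and hence convergence to zero. The origin is stable because $V_N\ge\|\cdot\|_P^2$, with equality near the origin. The first two statements now follow from Theorem~\ref{thm:main}.

For the third, let $f(x)=\ln(V_\infty(x)/\|x\|_P^2)$ for $x\ne0$. This function vanishes on $\El$, so $0\le f\le\ln(\rho/r)$ on $(1+\eps)Z$. On $Z$,
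\[
\ln\frac{m(x)}{V_\infty(x)}\le2\eps+f((1+\eps)x)-f(x).
\]
The mean of $f((1+\eps)x)$ over $Z$ is the mean of $f$ over $(1+\eps)Z$. The latter set contains $Z$, and the remainder has a fraction $1-(1+\eps)^{-n}\le n\eps$ of its volume. So this mean exceeds the mean of $f$ over $Z$ by at most $n\eps\ln(\rho/r)$.
\end{proof}

Since $V_N^{\mathrm{cl}}\le m$, the third statement bounds the average logarithmic suboptimality of the closed loop, without any dilation of the state.

\subsection{Including a Configuration-Constrained Region}

The set $\mathbb T(\beta)$ may contain states so close to the boundary of $\XM$ that they lie outside $\dom m$. They can be retained. Given weight functions $a_1,a_2$ on $[0,1]$, define
\[
m^\sharp(x)=\|x\|_P^2+\min\left\{a_1(\theta)W_\beta(x')+a_2(\theta)W(x'')\ \middle|\
\begin{array}{l}
x=\theta x'+(1-\theta)x'',\ \theta\in[0,1],\\
x'\in\mathbb T(\beta),\ x''\in\dom m
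\end{array}\right\}.
\]

\begin{proposition}
\label{prop:merge}
In the setting of Theorem~\ref{thm:main}, let $\X$ and $\U$ be polytopes and let \eqref{eq:ccweights} hold. For both choices below, $m^\sharp$ is a convex CLF with domain $\cvx(\mathbb T(\beta)\cup\dom m)$, and it equals $\|\cdot\|_P^2$ wherever $m_\beta$ or $m$ does.
\begin{enumerate}
\item For $a_1=(1+1/\eps)\theta^2$ and $a_2=(1+\eps)(1-\theta)$, we have $m^\sharp\le(1+\eps)m$. The function $m^\sharp$ is the value of a QP whose size is at most $C$ times the sum of \eqref{eq:size} and the size of \eqref{eq:cc}.
\item For $a_1=\theta$ and $a_2=1-\theta$, we have $m^\sharp\le\min\{m,m_\beta\}$. The function $m^\sharp$ is described by the same linear constraints and one second-order cone constraint.
\end{enumerate}
\end{proposition}

\begin{proof}
The minimum is attained by continuity and compactness. The claim on the domain is immediate, and those on the values follow by taking $\theta\in\{0,1\}$. At a minimizer, choose inputs $u'$ and $u''$ that satisfy \eqref{eq:lyapW} for $W_\beta$ at $x'$ and for $W$ at $x''$. Put $w'=u'-Kx'$ and $w''=u''-Kx''$. By Young's inequality in the first case and by convexity in the second,
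\[
\|\theta w'+(1-\theta)w''\|_H^2\le a_1(\theta)\|w'\|_H^2+a_2(\theta)\|w''\|_H^2 .
\]
Applying $u=\theta u'+(1-\theta)u''$ and keeping $\theta$ at the next state proves \eqref{eq:lyapW} for $m^\sharp$.

For the representation, multiply $x'$ and the variables of \eqref{eq:cc} by $\theta$, and the variables of the lift of $\Y$ by $1-\theta$. All constraints become linear in $\theta$ and the scaled variables. The objective of \eqref{eq:cc} is a positive semi-definite quadratic form. The term $\theta^2W_\beta$ is represented by the same form in the scaled variables, and $\theta W_\beta$ by its perspective, which takes one cone constraint. The term $(1-\theta)W$ becomes linear. Because $\mathbb T(\beta)$ and $\Y$ are bounded, a block of weight zero contributes the state zero at minimal cost zero. The representation is therefore exact for $\theta\in\{0,1\}$ as well.
\end{proof}

\subsection{Computational Complexity}

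If $\X$ and $\U$ are polyhedra, \eqref{eq:qp} is a convex QP. All guarantees hold already for $N=1$. The online problem then consists of one copy of the stage constraints and a terminal block of size \eqref{eq:size}, which does not depend on $n_u$ or on the number of facets of $\X$ and $\U$. For compact constraints and fixed $n$, $\sigma$ and $\eps$, this size is $O(\log^{n+4}(3\tau\kappa))$. The offline construction is not of polylogarithmic cost, since it uses optimal trajectories of length $T$ from a net of each cost level.

\section{Analytical Case Studies}
\label{sec:cases}

The first example separates Corollary~\ref{cor:compact} from designs based on explicit polytopes. The second concerns the role of the dimension.

\subsection{Weakly Actuated Oscillator}
\label{sec:osc}

We return to the motivating example.

\begin{proposition}
\label{prop:osc}
Consider \eqref{eq:osc} with $q\ge4$, and fix $\eps\in(0,1]$.
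\begin{enumerate}
\item The CLF of Corollary~\ref{cor:compact} has size $O(\log^6q)$, and its domain contains the disk of radius $1/2$.
\item If the admissible region of \eqref{eq:mpc} with terminal cost $m_\beta$ contains a point of norm $1/2$, then $\ve>q/4$ or $N\ge q^3/6$. This holds for every template and all parameters satisfying \eqref{eq:ccweights}.
\item If the domain of a CLF contains a point of norm $1/2$ and has a lift of size $s$, then $s>\log_2(q/2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $P=pI$ and $K=-A/p$, with $p=(1+\sqrt5)/2$. Hence $\sigma=\tau=1$, and $r=pq^{-6}$ is a valid choice, for which $\kappa=O(q^6)$. The unit disk is invariant under $u=0$. This proves the first statement.

We claim that a control invariant polytope $Y$ with at most $q/2$ vertices lies in the disk of radius $1/4$. Let $z\in Y$ have maximal norm $\varrho>0$. There is a unit vector $\xi$ whose angle with every nonzero vertex is at least $2\pi/q$, so $\xi^\tr x\le\varrho\cos(2\pi/q)$ on $Y$. For some $t<q$, the angle between $A^tz$ and $\xi$ is at most $\pi/q$. A trajectory from $z$ that stays in $Y$ satisfies $\|x_t-A^tz\|_2\le\sqrt2\,tq^{-3}$. Therefore
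\[
\frac{\sqrt2}{q^2}\ge\varrho\Big(\cos\frac\pi q-\cos\frac{2\pi}q\Big)=2\varrho\sin\frac{3\pi}{2q}\sin\frac\pi{2q}\ge\frac{6\varrho}{q^2},
\]
and $\varrho\le\sqrt2/6<1/4$, as claimed.

Let $(y,y_{\mathsf s},v)$ be feasible in \eqref{eq:cc} at $x$, and put $Y=\cvx(\mathcal P(y)\cup\mathcal P(y_{\mathsf s}))$. This set contains $x$ and has at most $2\ve$ vertices. It also contains $\mathcal P(\beta y+(1-\beta)y_{\mathsf s})$, which is the convex hull of the points $\beta V_iy+(1-\beta)V_iy_{\mathsf s}$. Every vertex of $Y$ can thus be steered into $Y$, so $Y$ is control invariant. If $\ve\le q/4$, the claim shows that $\mathbb T(\beta)$ lies in the disk of radius $1/4$. One step reduces the norm by at most $\sqrt2q^{-3}$. Reaching this disk from norm $1/2$ then requires $N\ge q^3/(4\sqrt2)\ge q^3/6$.

In the third statement, the domain is a control invariant polytope, so it has more than $q/2$ vertices. Their preimages are distinct faces of the lifted polyhedron, which has at most $2^s$ faces.
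\end{proof}

The face-counting step is the standard one for polyhedral approximations of the disk; see \citet{BenTal2001}. The bound $N\ge q^3/6$ applies equally to any other design whose terminal region is a control invariant polygon with at most $q/2$ vertices.

\subsection{Damped Shift Registers}

We use two results of \citet[Theorem~1 and Section~3]{Braun2015}. First, suppose that a polyhedron has a lift of size $s$, contains certain finitely many points, and satisfies certain finitely many inequalities. Then the matrix of slacks of these points in these inequalities has nonnegative rank at most $s+1$. Second, a nonnegative matrix indexed by $a,b\in\{0,1\}^q$, with entry $2$ when $a^\tr b=0$ and entry $1$ when $a^\tr b=1$, has nonnegative rank $2^{\Omega(q)}$. We generate this matrix with cycles of coprime lengths, a device known from hardness proofs for linear recurrences \citep{Blondel2002}.

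\begin{proposition}
\label{prop:dim}
For every integer $q\ge2$, there is an instance of Corollary~\ref{cor:compact} with
\[
n=O(q^4\log^2q),\qquad\sigma=1,\qquad\eps=1/(2q^2),\qquad L=O(q\log q),
\]
in which $\U=[-1,1]$ and $\X$ is given by $2n+2$ inequalities, such that every lift of a polytope between $(1+\eps)^{-1}\XM$ and $\XM$ has size $2^{\Omega(q)}$. In particular, the size in Corollary~\ref{cor:compact} cannot be replaced by a polynomial in $n$, $1/\eps$ and $L$.
\end{proposition}

\begin{proof}
Let $p_1,\dots,p_q$ be the first $q$ primes and $T=p_1\cdots p_q$. Recall that $p_q=O(q\log q)$. The state consists of one register of length $p_ip_j$ for each pair $(i,j)\in\{1,\dots,q\}^2$, so $n=(\sum_ip_i)^2$. Index the entries of each register from zero. Let the permutation matrix $\Sigma$ move entry $t+1$ of each register to position $t$, cyclically, and let $\eta^\tr x$ be the sum of the $q^2$ entries with index zero. Define $\gamma\in(0,1)$ by
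\[
\gamma^T=\frac{1+\eps}{1+q^{-2}}=1-\frac1{2(q^2+1)}.
\]
Take $A=\gamma\Sigma$, $B=0$, $Q=I$, $S=0$, $R=1$ and $\X=\{x\mid\|x\|_\infty\le1,\ |\eta^\tr x|\le1\}$. Then $P=I/(1-\gamma^2)$, $K=0$ and $\tau\le2(q^2+1)T$. The Euclidean ball of radius $1/q$ lies in $\X$. Taking it as $\El$ gives $\kappa\le(n+1)q^2$. Hence $L=O(q\log q)$.

Let $b_i(t)=1$ if $p_i$ divides $t$, and $b_i(t)=0$ otherwise. By the Chinese remainder theorem, $b(t)$ takes every value in $\{0,1\}^q$ for $0\le t<T$. For $a\in\{0,1\}^q$, let $x^a$ be the state whose register $(i,j)$ has the entry
\[
q^{-2}\Big(1-\big(\tfrac1q-a_ib_i(t)\big)\big(\tfrac1q-a_jb_j(t)\big)\Big)
\]
at position $t$. This expression has period $p_ip_j$ in $t$ and modulus at most $2q^{-2}\le1$. Summing over $(i,j)$ gives
\[
\eta^\tr\Sigma^tx^a=1-q^{-2}\big(1-a^\tr b(t)\big)^2\in[0,1]\qquad\text{for all }t\ge0 .
\]
Thus $x^a\in\XM$. For $0\le t<T$, the inequality $\eta^\tr\Sigma^tx\le\gamma^{-T}$ holds on $\XM$. Its slack at $x^a/(1+\eps)$ is
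\[
\frac{1+(1-a^\tr b(t))^2}{(1+\eps)q^2}.
\]
The two results quoted above now give the lower bound.
\end{proof}

\section{Conclusions}

For convex constraints with the origin in their interior and finite asymmetry, Theorem~\ref{thm:main} provides a piecewise quadratic CLF that matches $V_\infty$ on a prescribed sublevel set, up to a dilation of the state by $1+\eps$. For compact constraints, Corollary~\ref{cor:compact} extends this to all states. With the dimension, the asymmetry and $\eps$ fixed, the size of the terminal cost is polylogarithmic in $\tau$ and $\kappa$, whereas explicit templates can force polynomial growth. The optimal power of the logarithm remains open: in the plane, our bounds place it between one and six. It also remains to be seen whether the constants can be reduced enough for practical use.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
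(1) Parameterize trajectories by $x_{t+1}=A_Kx_t+Bw_t$ and $u_t=Kx_t+w_t$. The pairs $(x_0,w)$ with square-summable $w$ that generate an admissible trajectory form a closed convex subset of a Hilbert space, which is therefore weakly closed. Bounded sequences have weakly convergent subsequences, and $\sum_t\|w_t\|_H^2$ is strictly convex in $w$ and weakly lower semicontinuous. This gives a unique minimizer, as well as the convexity and lower semicontinuity of $W_\infty$ and $V_\infty$. The remaining claims hold because tails of optimal trajectories are optimal.

(2) By Assumption~\ref{ass:sets}, multiplying an admissible trajectory by $\theta\in[-1/\sigma,1]$ keeps it admissible. Its cost is multiplied by $\theta^2$.

(3) We have $x_t=A_K^tx_0+\sum_{s=1}^tA_K^{t-s}Bw_{s-1}$ and $\|Bw\|_P\le\|w\|_H$. Young's convolution inequality and \eqref{eq:tau} give
\[
\sum_{t=0}^\infty\|x_t\|_P^2\le4\tau^2\Big(\|x_0\|_P^2+\sum_{t=0}^\infty\|w_t\|_H^2\Big)=4\tau^2V_\infty(x).
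\]
Once the optimal trajectory enters $\frac12\El$, it follows the LQR and stays there. If $x_t\notin\frac12\El$, then $x_0,\dots,x_t$ all lie outside this set, and so $(t+1)r/4<4\tau^2V_\infty(x)$.

(4) Let $(x_t,u_t)$ be an admissible trajectory from $x$. Put $\theta=1/(1+\delta)$ and $\gamma=1-\delta/(2\tau\sqrt\kappa)\in[\frac12,1)$. Define $e_0=0$ and
\[
e_{t+1}=A_Ke_t+\theta\gamma^t(1-\gamma)x_{t+1},\qquad
(\tilde x_t,\tilde u_t)=\theta\gamma^t(x_t,u_t)+(e_t,Ke_t).
\]
Then $\tilde x_0=\theta x$ and $\tilde x_{t+1}=A\tilde x_t+B\tilde u_t$. By \eqref{eq:tau},
\[
\|e_t\|_P\le2\tau\theta(1-\gamma)\sqrt{\kappa r}=(1-\theta)\sqrt r .
\]
Hence $(e_t,Ke_t)\in(1-\theta)(\X\times\U)$, and the new trajectory is admissible by convexity. Since $\tilde u_t-K\tilde x_t=\theta\gamma^t(u_t-Kx_t)$, we conclude that
\[
V_\infty(\theta x)\le\kappa r+\frac{\kappa r}{1-\gamma^2}\le\kappa r\Big(1+\frac{2\tau\sqrt\kappa}{\delta}\Big)\le\frac{3\tau\kappa^{3/2}r}{\delta}.\qedhere
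\]
\end{proof}

\end{document}
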